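# Mixed constraints in optimal control: slack variables beyond second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is lost when a fixed-endpoint problem of Lagrange, with smooth data and mixed constraints of full rank, is reduced by slack variables to an equality constrained problem and then tested along smooth one-parameter families of bounded controls. For normal processes, Valentine's squared slack variables retain descent of the first and second orders. However, a scalar polynomial example has a third-order descent which no smooth reduction with one slack variable detects at any order. With one complex slack variable per inequality, a descent of order $j$ from a normal process is always detected at order at most $2j$, and no reduction detects descent earlier. Finally, if the constraints are analytic and $d$ inequalities can be active at once, every analytic reduction with fewer than $2d$ real slack variables misses a descent of finite order altogether, for some problem and some choice of the slack functions.

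*Keywords:* optimal control; mixed constraints; slack variables; higher-order necessary conditions; normality.

## 1. Introduction

Ding & Wright (2023) remark that squared slack variables 'have the superficial advantage that inequality constraints can be dispensed with altogether'. In the calculus of variations the device goes back to Valentine (1937), who wrote $\varphi_\alpha\le0$ as $\varphi_\alpha+w_\alpha^2=0$. De Pinho & Rosenblueth (2007) combine it with an implicit function theorem of Hestenes (1966) to remove all mixed constraints from a control problem. They then embed a normal solution in a one-parameter family and differentiate the cost twice.

The resulting condition, their Theorem 6.7, concerns variations which keep the active constraints active to first order. Other methods give the same inequality on the larger critical cone (Osmolovskii, 1975; Milyutin & Osmolovskii, 1998). But the cost can be differentiated more than twice, and one may hope to recover in this way every condition that smooth families yield in the original problem. In finite dimensions, with independent active gradients, this hope is justified: if $s(\epsilon)\ge0$ for $\epsilon\ge0$, the Taylor series of $s(\epsilon^2)$ is a square.

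We shall settle the question for the problem of minimizing $I(x,u)=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$ subject to

a. $\dot x(t)=f(t,x(t),u(t))$ on $T=[t_0,t_1]$;

b. $x(t_0)=\xi_0$, $x(t_1)=\xi_1$;

c. $(t,x(t),u(t))\in\mathcal A$ on $T$,

where $\mathcal A$ is given by equalities and $r$ inequalities. The data are smooth, the control gradients of the active constraints are independent, and the processes under test are normal. Our results are the following.

- **Valentine's device stops at second order.** Four derivatives in the reduced problem give the second-order condition on the whole critical cone (Theorem 4.2). Yet the cost may decrease like $-\epsilon^3$ along a segment of admissible processes while the reduced problem passes the tests of all orders. In our example this happens for every smooth reduction with one slack variable (Example 6.4).
- **Complex slack variables reach every order.** The equations $\varphi_\alpha+|w_\alpha|^2=0$, with $w_\alpha\in\mathbb C$, reveal a descent of order $j$ at order at most $2j$. No reduction reveals descent at a lower order (Theorem 5.2).
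- **The doubling is necessary in the analytic case.** If $d$ inequalities can be active simultaneously, every analytic reduction of analytic constraints with fewer than $2d$ real slack variables fails at all orders, for some problem and some lift of the process (Theorem 6.1).

The difficulty can be seen in the proof of Theorem 6.7 of de Pinho & Rosenblueth (2007), where a variation is lifted by dividing by the slack. Near a junction the quotient may be unbounded. At second order this is repaired by approximation, but at third order it cannot be.

The closest earlier results are finite dimensional. Ding & Wright (2023, Theorem 3.3) identify the second-order conditions of the squared formulation with the weak second-order conditions of the original program. Levin *et al.* (2025) study when critical points of a general smooth parametrization project to stationary points, and show that criticality of every order is preserved where the parametrization is a submersion. We borrow their point of view. For pure state constraints, Trélat & Mortari (2026) analyse the singularities of the slack at junctions. The factorization used in Section 5 is classical, and Bony (2005) proves a related two-squares theorem for differentiable functions of one variable. We know of no earlier comparison of a control problem with its reductions at all orders.

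## 2. Reductions and orders of rejection

Let $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$ and
$$\mathcal A=\{(t,x,u)\in T\times\mathbb R^n\times\mathbb R^m\mid \varphi_\alpha\le0\ (\alpha\in R),\ \varphi_\beta=0\ (\beta\in Q)\}.$$
Throughout, $L,f,\varphi$ are smooth, meaning $C^\infty$. At each point of $\mathcal A$, the $u$-gradients of those $\varphi_i$ which vanish there are assumed linearly independent. We write $s_\alpha=-\varphi_\alpha$, and $^*$ denotes transpose.

The process $(x_0,u_0)$ under test satisfies (a)–(c) and has a piecewise continuous control. It is compared with elements of $W^{1,\infty}\times L^\infty$, which are called *admissible* if they satisfy (a)–(c). Relations in $t$ are understood almost everywhere.

**DEFINITION 2.1**

- *Families.* A family through $(x_0,u_0)$ is a smooth curve $\epsilon\mapsto(x_\epsilon,u_\epsilon)$ in $W^{1,\infty}\times L^\infty$, defined near $0$ and admissible for $\epsilon\ge0$. It *rejects at order* $j$ if
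$$I(x_\epsilon,u_\epsilon)=I(x_0,u_0)-c\epsilon^j+o(\epsilon^j)\qquad\text{for some }c>0.$$
Let $\rho$ be the least order at which some family rejects, with $\rho=\infty$ if none does.

- *Reductions.* A reduction with $k$ slack variables is a smooth function $\psi(t,x,u,w)$, $w\in\mathbb R^k$, with values in some $\mathbb R^l$, such that $\psi_{(u,w)}$ has rank $l$ on $\hat{\mathcal A}=\{\psi=0\}$ and $\hat{\mathcal A}$ projects onto $\mathcal A$. The reduced problem has control $(u,w)$, constraint $\psi=0$, and the same cost, dynamics and endpoints.

- *Lifts.* A lift of $(x_0,u_0)$ is an admissible process $(x_0,u_0,w_0)$ of the reduced problem with $w_0$ piecewise continuous. Its order of rejection in the reduced problem is denoted by $\hat\rho$.

- *Normality.* Let $H=\langle p,f\rangle-\lambda L-\langle\mu,\varphi\rangle$. For $p$ piecewise $C^1$ and $\mu$ piecewise continuous, consider along the process the relations
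$$\dot p=-H_x^*,\qquad H_u=0,\qquad \mu_\alpha s_\alpha=0\quad(\alpha\in R).\tag{1}$$
The process is normal if (1) with $\lambda=0$ forces $p\equiv0$. The same definition applies to the reduced problem, which has no inequalities.

This is the notion of normality of de Pinho & Rosenblueth (2007). A weak local minimum has $\rho=\infty$, and the condition $\rho>j$ collects all that can be learned by differentiating the cost $j$ times along families. Since families project to families, $\hat\rho\ge\rho$.

**NOTE 2.2** The *real reduction* and the *complex reduction* are given by
$$\psi_\alpha=\varphi_\alpha+|w_\alpha|^2\quad(\alpha\in R),\qquad\psi_\beta=\varphi_\beta\quad(\beta\in Q),$$
with $w\in\mathbb R^r$ and $w\in\mathbb C^r=\mathbb R^{2r}$, respectively. Both inherit the rank condition from $\varphi$. In both, stationarity with respect to $w$ reads $\mu_\alpha w_\alpha=0$, so every lift of a normal process is normal.

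**NOTE 2.3** The further passage to an unconstrained problem does not change $\hat\rho$. Indeed, the retraction onto $\hat{\mathcal A}$ used for that purpose (de Pinho & Rosenblueth, 2007, Lemma 3.2) takes families to families with the same cost, and fixes those of the reduced problem.

## 3. Auxiliary results

We begin with a version, valid at every order, of Hestenes' embedding lemma. Given a reduction, set
$$G(x,u,w)=\big(\dot x-f,\ x(t_0)-\xi_0,\ x(t_1)-\xi_1,\ \psi\big).$$
This is a smooth map from $W^{1,\infty}\times L^\infty$ to $L^\infty\times\mathbb R^{2n}\times L^\infty$. We write $G'$ and $I'$ for derivatives at the lift under consideration.

**LEMMA 3.1** Suppose $(x_0,u_0,w_0)$ is a normal lift.

a. $G'$ has a bounded right inverse $\mathcal R$, which is also bounded for the corresponding $L^2$ norms.

b. A smooth curve through the lift along which $G=O(\epsilon^j)$ differs by $O(\epsilon^j)$ from a family of the reduced problem.

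c. If $I'$ vanishes on $\ker G'$, then (1), written for the reduced problem, has a solution with $\lambda=1$.

*Proof.* Along the lift, put $B=(f_u,0)$, $E=(L_u,0)$, $D=\psi_{(u,w)}$ and
$$D^+=D^*(DD^*)^{-1},\qquad F=-D^+\psi_x,\qquad\Pi=\mathrm{Id}-D^+D.$$
These matrices are piecewise continuous. Apart from the final endpoint condition, the equation $G'(y,v,z)=0$ says that, for some function $a$,
$$(v,z)=Fy+\Pi a,\qquad \dot y=(f_x+BF)y+B\Pi a,\qquad y(t_0)=0.$$

Suppose that $\lambda I'(y,v)=\langle p_1,y(t_1)\rangle$ for every continuous $a$. Define $p$ by
$$\dot p^*=-p^*(f_x+BF)+\lambda(L_x+EF),\qquad p(t_1)=p_1.$$
Integrating the derivative of $p^*y$ gives $(p^*B-\lambda E)\Pi=0$. Hence $p$ and $\mu^*=(p^*B-\lambda E)D^+$ solve (1) for the reduced problem.

With $\lambda=0$, normality gives $p_1=0$, so $a\mapsto y(t_1)$ is onto. With $\lambda=1$ we obtain (c), since under its hypothesis $I'$ factors through $y(t_1)$.

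To construct $\mathcal R$, solve the inhomogeneous linearized constraint with $D^+$, integrate the differential equation, and adjust $y(t_1)$ with $n$ fixed continuous functions $a$. Each step is bounded in both norms, which proves (a).

For (b), let $\zeta_\epsilon$ be the curve. The implicit function theorem gives a smooth solution $b(\epsilon)$ of $G(\zeta_\epsilon+\mathcal Rb)=0$ with $\|b(\epsilon)\|\le C\|G(\zeta_\epsilon)\|$. ∎

The next factorization is well known. What matters here is that it remains bounded when roots collide.

**LEMMA 3.2** Let $P$ be a monic real polynomial of degree $2K$, nonnegative on $\mathbb R$. There is a unique monic complex polynomial $W$ of degree $K$, with roots in the closed upper half-plane, such that $P=|W|^2$ on $\mathbb R$. It depends continuously on $P$. If $P$ is even, then $\mathrm i^KW(0)\ge0$.

*Proof.* The roots of $W$ must be the roots of $P$ with positive imaginary part, together with the real roots at half their multiplicities, which are even. Bounded sets of polynomials $P$ have bounded roots, so continuity follows from compactness and uniqueness.

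If $P$ is even, the roots $z_1,\dots,z_K$ of $W$ are invariant under $z\mapsto-\bar z$. The numbers $-\mathrm iz_j$ are then nonnegative reals or occur in conjugate pairs, and their product is $\mathrm i^KW(0)$. ∎

In Section 6 we shall also use the following facts of real analytic geometry (see Bierstone & Milman, 1988).

**THEOREM 3.3** Let $M$ be a real analytic manifold.

a. Given finitely many analytic subsets, $M$ has a locally finite partition into connected semianalytic analytic submanifolds, called strata, such that each of the subsets is a union of strata.

b. The image of a relatively compact semianalytic set under an analytic map into $\mathbb R^N$ is nowhere dense if it has measure zero.

c. The points of an analytic set of dimension at most $D+1$ near which it is not a submanifold of dimension $D+1$ form a set of dimension at most $D$.

d. (Uniformization.) A closed semianalytic subset of $M$ is the image, under a proper analytic map, of an analytic manifold of the same dimension.

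e. (Łojasiewicz's inequality.) If $h$ is analytic then, in a chart around any of its zeros, $\operatorname{dist}(\cdot,h^{-1}(0))^N\le C|h|$ holds near that zero for all large $N$.

## 4. Real slack variables

In this section $(x_0,u_0)$ is normal and $(x_0,u_0,w_0)$ is any lift in the real reduction. Write $s_\alpha(t)$ for the value of $s_\alpha$ along the process, and let $T_\alpha=\{t\mid s_\alpha(t)=0\}$.

For a variation $(y,v)\in W^{1,\infty}\times L^\infty$, set $\ell_i=-(\varphi_{ix}y+\varphi_{iu}v)$. Let $\mathcal C$ be the cone of variations satisfying

i. $\dot y=f_xy+f_uv$ and $y(t_0)=y(t_1)=0$;

ii. $\ell_\beta=0$ $(\beta\in Q)$, and $\ell_\alpha\ge0$ on $T_\alpha$ $(\alpha\in R)$.

The derivative at $\epsilon=0$ of any family belongs to $\mathcal C$.

**LEMMA 4.1** Let $(y,v)\in\mathcal C$. For each $\eta>0$ there is a family of the reduced problem with
$$(x_\epsilon,u_\epsilon)=(x_0,u_0)+\epsilon^2(y^\eta,v^\eta)+O(\epsilon^4),\qquad w_{\epsilon\alpha}=\epsilon\sqrt{\ell_\alpha}+O(\epsilon^4)\ \text{ on }T_\alpha,$$
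where $(y^\eta,v^\eta)\to(y,v)$ in $L^2$ as $\eta\to0$.

*Proof.* Put $z_\alpha=\ell_\alpha/(2w_{0\alpha})$ where $s_\alpha(t)\ge\eta$, and $z_\alpha=0$ elsewhere. The $\psi_\alpha$-component of $G'(y,v,z)$ is $-\ell_\alpha\mathbf 1_{\{s_\alpha<\eta\}}$ for $\alpha\in R$, and the other components vanish.

Let $b^\eta$ have $\psi_\alpha$-components $\ell_\alpha\mathbf 1_{\{0<s_\alpha<\eta\}}$ and all others zero, and define
$$(y^\eta,v^\eta,z^\eta)=(y,v,z)+\mathcal Rb^\eta.$$
Since $b^\eta\to0$ in $L^2$, the asserted convergence holds. The $\psi_\alpha$-component of $G'(y^\eta,v^\eta,z^\eta)$ is $-\ell_\alpha\mathbf 1_{T_\alpha}$.

Consider the curve $(x_0,u_0)+\epsilon^2(y^\eta,v^\eta)$, with $w_\alpha=\epsilon\sqrt{\ell_\alpha}$ on $T_\alpha$ and $w_\alpha=w_{0\alpha}+\epsilon^2z^\eta_\alpha$ elsewhere. Along it $G=O(\epsilon^4)$, and Lemma 3.1(b) applies. ∎

For a solution $(p,\mu)$ of (1) with $\lambda=1$, the second variation is
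$$J(y,v)=-\int_{t_0}^{t_1}\{\langle y,H_{xx}y\rangle+2\langle y,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt.$$
Integration by parts and Taylor's formula give, for admissible $(x,u)=(x_0,u_0)+\Delta$,
$$I(x,u)-I(x_0,u_0)=\int_{t_0}^{t_1}\sum_{\alpha\in R}\mu_\alpha s_\alpha(t,x,u)\,dt+\tfrac12J(\Delta)+O(\|\Delta\|_\infty^3).\tag{2}$$

The conditions in the next theorem are known to be necessary for a minimum. The point is that they already follow from four derivatives in the reduced problem.

**THEOREM 4.2** If $\hat\rho>2$, then (1) has a solution with $\lambda=1$ and $\mu_\alpha\ge0$ $(\alpha\in R)$. If $\hat\rho>4$, then also $J\ge0$ on the critical cone
$$\{(y,v)\in\mathcal C\mid\mu_\alpha\ell_\alpha=0\ (\alpha\in R)\}.$$
Moreover, $\hat\rho\le2\rho$ whenever $\rho\le2$.

*Proof.* Suppose $\hat\rho>2$. By Lemma 4.1, $I'\ge0$ on $\mathcal C$, and so $\rho>1$. The linear space $\ker G'$ projects into $\mathcal C$. Thus $I'$ vanishes on it, and Lemma 3.1(c) provides $(p,\mu)$.

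On $\mathcal C$ we have $I'(y,v)=\int\sum_\alpha\mu_\alpha\ell_\alpha\,dt$. Since $G'$ is onto and $w_{0\alpha}=0$ on $T_\alpha$, the functions $\ell_\alpha$ can be given any bounded nonnegative values on the sets $T_\alpha$. Hence $\mu_\alpha\ge0$.

Suppose now that $\hat\rho>4$, and let $(y,v)$ be critical. Along the families of Lemma 4.1 we have $\mu_\alpha s_\alpha=\mu_\alpha w_{\epsilon\alpha}^2=O(\epsilon^8)$. By (2), the cost changes by $\frac12\epsilon^4J(y^\eta,v^\eta)+o(\epsilon^4)$. Therefore $J(y^\eta,v^\eta)\ge0$ and, in the limit, $J(y,v)\ge0$.

A family of the original problem rejecting at order 2 would have a critical derivative $(y,v)$. As the integral in (2) is nonnegative, it would satisfy $J(y,v)<0$. Hence $\rho>2$. ∎

## 5. Complex slack variables

The proof of Lemma 4.1 changes the variation slightly. This is harmless when a strict inequality is to be preserved, but not when the variation has to remain a zero of $J$. Complex slack variables require no such change.

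**LEMMA 5.1** Let $(x_0,u_0)$ be normal, and fix any lift in the complex reduction. Suppose that a family through $(x_0,u_0)$ satisfies, for some $K\ge1$ and all small $\epsilon$ of either sign,
$$s_\alpha(t,x_\epsilon(t),u_\epsilon(t))\ge-C\epsilon^{2K}\qquad(\alpha\in R).\tag{3}$$
Then it differs by $O(\epsilon^{2K})$ from the projection of a family through the lift.

*Proof.* Let $P_\alpha(t,\epsilon)$ be the Taylor polynomial of degree $2K-1$ of the left side of (3), regarded as a curve in $L^\infty$. There is $C_1>0$ such that, for almost all $t$,
$$P_\alpha(t,\epsilon)+C_1\epsilon^{2K}\ge0$$
for $\epsilon$ in a fixed neighbourhood of $0$. This holds first for rational $\epsilon$, and then by continuity. The coefficients of $P_\alpha$ are bounded so, after enlarging $C_1$, it holds for every real $\epsilon$.

By Lemma 3.2 there is a complex polynomial $W_\alpha(t,\cdot)$, with bounded measurable coefficients, such that
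$$|W_\alpha(t,\epsilon)|^2=P_\alpha(t,\epsilon)+C_1\epsilon^{2K}.$$
In particular, $|W_\alpha(t,0)|=|w_{0\alpha}(t)|$. Multiplying by a measurable function of $t$ of modulus one, we arrange that $W_\alpha(t,0)=w_{0\alpha}(t)$.

Along $(x_\epsilon,u_\epsilon,W(\cdot,\epsilon))$, the components $\psi_\alpha$ $(\alpha\in R)$ of $G$ are $O(\epsilon^{2K})$. The other components vanish for $\epsilon\ge0$, and hence to infinite order at $0$. Lemma 3.1(b) completes the proof. ∎

**THEOREM 5.2** Let $(x_0,u_0)$ be normal, and let $\rho_{\mathbb C}$ be the order of rejection of any lift in the complex reduction. Then

a. $\rho\le\rho_{\mathbb C}\le2\rho$;

b. $\rho_{\mathbb C}\le\hat\rho$ for every lift in every reduction.

In particular, $\rho_{\mathbb C}$ does not depend on the lift, and it is finite if and only if $\rho$ is finite.

*Proof.* Suppose that a family rejects at order $j$. Replacing $\epsilon$ by $\epsilon^2$ gives a family which rejects at order $2j$ and satisfies (3) with $C=0$. Lemma 5.1 with $K>j$ proves (a).

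For (b), take a family of any reduced problem which rejects at order $j$. Along it, $\psi$ vanishes to infinite order at $\epsilon=0$. The closure of the graph of the lift is a compact subset of $\hat{\mathcal A}$. By the rank condition, points near this set lie within $C|\psi|$ of $\hat{\mathcal A}$, where $s_\alpha\ge0$. The projected family therefore satisfies (3) for every $K$, and we apply Lemma 5.1 with $2K>j$. ∎

**NOTE 5.3** The factor 2 is attained at every order. Take $T=[-1,1]$, $\dot x=u\ge0$, $x(-1)=0$, $x(1)=1/2$ and $u_0=\max(t,0)$. Let $L=-\chi(t)u^j$, where $\chi\ge0$ is smooth, nonzero and supported in $[-1,0]$. The process is normal and $\rho=j$. In any reduction, $u$ is at its minimum over $\hat{\mathcal A}$ when $t\le0$. Hence $u_\epsilon=O(\epsilon^2)$ there, and $\hat\rho\ge2j$.

**NOTE 5.4** For the lift $w_{0\alpha}=\sqrt{s_\alpha}$, Theorem 5.2(a) remains true if each family is required to have piecewise continuous controls with break points independent of $\epsilon$. The polynomials in its proof are even so, by Lemma 3.2, the factor of modulus one can be taken constant. The coefficients of $W$ are then piecewise continuous, and the proof of Lemma 3.1 applies in the space of piecewise continuous functions with given break points.

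## 6. Fewer slack variables

Let $d$ be the largest number of inequality constraints active at a point of $\mathcal A$.

**THEOREM 6.1** Suppose that $\varphi$ is real analytic and that $\psi$ is a real analytic reduction with $k<2d$ slack variables. Then there are a subinterval of $T$, smooth functions $f$ and $L$, and endpoints, for which some normal process has $\rho<\infty$ but has a normal lift with $\hat\rho=\infty$.

Let $M$ be the analytic manifold formed by the points of $\hat{\mathcal A}$ with $t_0<t<t_1$. Number the constraints so that the first $d$ can be active simultaneously. On $M$, put
$$h_i=s_1+\dots+s_i,\qquad Z_i=\{h_i=0\}\qquad(i=0,\dots,d).$$
Thus $Z_0=M$ and, since $s_\alpha\ge0$, the set $Z_i$ is the common zero set of $s_1,\dots,s_i$. Observe that the differential $ds_\alpha$ on $M$ vanishes wherever $s_\alpha$ does.

The idea is that, with fewer than $2d$ slack variables, some step of the chain $Z_0\supset\dots\supset Z_d$ lowers the dimension by at most one. At such a step the reduction does no better than a single real square.

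**LEMMA 6.2** Under the assumptions of Theorem 6.1, there exist $i\in\{1,\dots,d\}$, an integer $N\ge3$ and a smooth curve
$$\zeta(t)=(t,\bar x,u_0(t),w_0(t))\in Z_{i-1},$$
defined near some $\bar t$ with $\zeta(\bar t)\in Z_i$, having the following property. For no $j\ge1$ and $\kappa\ne0$ can one find, for almost all $t>\bar t$ close to $\bar t$, smooth arcs $\gamma_t$ in $M$ such that

i. $\gamma_t(0)=\zeta(t)$ and, in a chart at $\zeta(\bar t)$, the first $j$ derivatives of $\gamma_t$ at $0$ are bounded independently of $t$;

ii. $s_i(\gamma_t(\epsilon))=s_i(\zeta(t))+\kappa\epsilon^j+o(\epsilon^j)$;

iii. $h_{i-1}(\gamma_t(\epsilon))=O(\epsilon^{jN})$.

*Proof.* Stratify $M$ compatibly with the sets $Z_i$. Call a stratum *dominant* if its projection to $(t,x)$ is a submersion at some point. Let $D_i$ be the largest dimension of a dominant stratum in $Z_i$.

Let $\mathcal F$ be the set of points of $\mathcal A$ with $t_0<t<t_1$ and $s_1=\dots=s_d=0$. By the rank condition and the maximality of $d$, it is a nonempty manifold which projects submersively to $(t,x)$. Since $Z_d$ projects onto $\mathcal F$, Sard's theorem shows that one of its strata does so submersively at some point. That stratum is dominant, so all the $D_i$ are defined and $D_d\ge\dim\mathcal F$.

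At a point of $Z_d$ we have $ds_1=\dots=ds_d=0$, so the tangent space of $M$ projects into that of $\mathcal F$. Hence $\dim M\le\dim\mathcal F+k$ and $D_0-D_d\le k<2d$. We can therefore fix $i$ with
$$D_{i-1}\le D+1,\qquad\text{where }D=D_i.$$

Let $Y\subset Z_i$ be a dominant stratum of dimension $D$. By Sard's theorem and Theorem 3.3(b), relatively compact parts of the strata which are not dominant have nowhere dense projections to $(t,x)$. Thus some point at which $Y$ projects submersively has a neighbourhood $O$ meeting only dominant strata. In particular, $\dim(Z_{i-1}\cap O)\le D+1$.

Shrinking $O$, choose analytic coordinates $(\omega,c)$ on it such that $Y\cap O=\{c=0\}$ and $(t,x)$ are the first components of $\omega\in\mathbb R^D$. We may also assume that $\operatorname{dist}(\cdot,Z_{i-1})^{N-1}\le Ch_{i-1}$ on $O$ for some $N\ge3$. Then (iii) implies
$$\operatorname{dist}(\gamma_t(\epsilon),Z_{i-1})=o(\epsilon^j).\tag{4}$$
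Given $\bar\omega=(\bar t,\bar x,\dots)$, write $\omega(t)$ for the result of replacing $\bar t$ by $t$. Let $X$ be the closure in $O$ of $(Z_{i-1}\setminus Z_i)\cap O$.

*Case 1: some point $(\bar\omega,0)$ of $Y\cap O$ is not in $X$.* Put $\zeta(t)=(\omega(t),0)$. Near $(\bar\omega,0)$, the function $s_i$ vanishes on $Z_{i-1}$. By (4), $s_i(\gamma_t(\epsilon))=o(\epsilon^j)$, which contradicts (ii).

*Case 2: $Y\cap O\subset X$.* Let $\Phi:X'\to O$ be a uniformization of $X$, so that $\dim X'\le D+1$. Discard the components of $X'$ on which $s_i\circ\Phi$ vanishes identically. The image is still $X$, because it is closed and contains $(Z_{i-1}\setminus Z_i)\cap O$.

Now $\Phi^{-1}(Y)$ is a nowhere dense analytic set, of dimension at most $D$, which maps onto $Y\cap O$. By Sard's theorem it contains a $D$-dimensional analytic submanifold $Y'$ mapped diffeomorphically onto an open part of $Y$. Necessarily $Y'$ is a hypersurface of $X'$.

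Near a generic point of $Y'$, the nonnegative function $s_i\circ\Phi$ is an even power of a local equation of $Y'$ times a positive function. Absorbing that function, we obtain a local equation $b$ with $s_i\circ\Phi=b^e$. In the coordinates $(\omega\circ\Phi,b)$ of $X'$,
$$\Phi(\omega,b)=(\omega,c(\omega,b)),\qquad c(\omega,0)=0,\qquad s_i(\Phi(\omega,b))=b^e.\tag{5}$$
For $b>0$ this is an embedding into $Z_{i-1}$. By Theorem 3.3(c), for almost every $(\omega,b)$ with $b>0$ it parametrizes all of $Z_{i-1}$ near $\Phi(\omega,b)$. By Fubini's theorem we can choose $\bar\omega$ so that this holds at $(\omega(t),b_t)$, where $b_t=t-\bar t$, for almost all small $b_t>0$. Put $\zeta(t)=\Phi(\omega(t),b_t)$.

Suppose that the arcs exist. Fix such a $t$, and let $\omega_t(\epsilon)$ be the $\omega$-component of $\gamma_t(\epsilon)$. By (4), $\gamma_t(\epsilon)=\Phi(\omega',b')+o(\epsilon^j)$ for some $(\omega',b')$ tending to $(\omega(t),b_t)$ as $\epsilon\to0$. By (5) and (ii),
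$$\omega'=\omega_t(\epsilon)+o(\epsilon^j),\qquad b'=b_t+\frac{\kappa\epsilon^j}{e\,b_t^{\,e-1}}+o(\epsilon^j).$$
Consequently,
$$\gamma_t(\epsilon)=\Phi(\omega_t(\epsilon),b_t)+\kappa\epsilon^jV_t+o(\epsilon^j),\qquad V_t=\frac{\Phi_b(\omega(t),b_t)}{e\,b_t^{\,e-1}}.$$
Compare the coefficients of $\epsilon^j$. By (i) and the smoothness of $\Phi$ across $b=0$, the vectors $V_t$ are bounded independently of $t$. But (5) gives $ds_i(V_t)=1$, while $ds_i$ at $\zeta(t)$ tends to zero as $t\to\bar t$. This is a contradiction. ∎

*Proof of Theorem 6.1.* Take $i$, $N$ and $\zeta$ from Lemma 6.2.

We first choose a second curve, which will ensure normality. By the rank condition, $s_i$ takes an interval of values on the part of the fibre of $M$ over $(\bar t,\bar x)$ where no inequality is active. At some point of that part, $ds_i$ is therefore nonzero on the tangent space of the fibre. The implicit function theorem continues this point to a smooth curve $\zeta^\circ(t)\in M$ over $(t,\bar x)$ with the same two properties.

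Take $\eta>0$ small and work on $[\bar t,\bar t+2\eta]$. Let $\chi$ be smooth, positive on $[\bar t,\bar t+\eta)$ and zero afterwards, with integral 1. Let $g$ be a smooth function with values in $\mathbb R^n$ which vanishes on the first half of the interval and whose values span $\mathbb R^n$. With $e_1$ the first unit vector, define
$$a=s_i(t,x,u)-s_i(\zeta(t)),\qquad a^\circ=s_i(t,x,u)-s_i(\zeta^\circ(t)),\qquad\theta=\langle e_1,x-\bar x\rangle,$$
$$f=\chi a\,e_1+a^\circ g,\qquad L=\chi\,[a^2-(2\theta+N\theta^{N-1})a+h_{i-1}].$$
Let both endpoints be $\bar x$. The lift follows $\zeta$ on the first half and $\zeta^\circ$ on the second, and the process is its projection. Its state is constant and its cost is zero.

Both the process and the lift are normal. Indeed, on the second half, stationarity in the control with $\lambda=0$ forces $\langle p,g\rangle=0$ and $\mu=0$. Then $p$ is constant there, and hence zero. On the whole interval the rank condition gives $|\dot p|\le C|p|$, so $p\equiv0$.

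For an admissible process put $\Theta=\int\chi a\,dt$. Since $\dot\theta=\chi a$ on the first half,
$$I=\int\chi\,(a-\Theta)^2\,dt+\int\chi\,h_{i-1}\,dt-\Theta^N.\tag{6}$$

To see that $\rho\le N$, choose a smooth scalar function $\vartheta$ with $\int\vartheta g\,dt=-e_1$, and let
$$x_\epsilon(t)=\bar x+\epsilon\int_{\bar t}^t(\chi e_1+\vartheta g)\,d\tau.$$
The implicit function theorem provides controls $u_\epsilon$ which satisfy the equality constraints and the following conditions. On the first half, $a=\epsilon$, and the other inequalities active at $\zeta(\bar t)$ keep their values along $\zeta(t)$. On the second half, $a^\circ=\epsilon\vartheta$. This is a family and, by (6), its cost is $-\epsilon^N$.

Finally, suppose that a family through the lift rejects at some order $j'$. By (6), for some $c>0$ and all small $\epsilon>0$,
$$\int\chi\,(a-\Theta)^2\,dt+\int\chi\,h_{i-1}\,dt+c\epsilon^{j'}\le\Theta^N.$$
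All terms on the left are nonnegative. Hence $\Theta=\kappa\epsilon^j+o(\epsilon^j)$ for some $j\ge1$ and $\kappa\ne0$, and both integrals are $O(\epsilon^{jN})$.

On the first half of the interval, the Taylor coefficients of $a-\Theta$ therefore vanish below order $jN/2$, which exceeds $j$. Those of $h_{i-1}$ vanish below order $jN$, since the first nonzero coefficient is nonnegative. Let $\gamma_t$ be the Taylor polynomial of degree $jN$ of the family, written in a chart at $\zeta(\bar t)$. Its coefficients are essentially bounded in $t$, so these arcs satisfy (i)–(iii) of Lemma 6.2. This is impossible, and thus $\hat\rho=\infty$. ∎

**NOTE 6.3** Let $\varphi$ be analytic and $d=r$. By Theorems 5.2 and 6.1, exactly $2r$ slack variables are needed for an analytic reduction to have $\hat\rho<\infty$ whenever $\rho<\infty$, for all lifts of normal processes of all problems on subintervals of $T$.

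The hypothesis $k<2d$ served only to find $i$ with $D_{i-1}\le D_i+1$. In the real reduction, $Z_1=\{w_1=0\}$ is a hypersurface of $M$ projecting submersively to $(t,x)$, so $i=1$ will do. The conclusion of Theorem 6.1 thus holds for Valentine's device for *every* analytic $\varphi$ with $d\ge1$.

We close with an explicit problem in which the failure occurs at order three, the lowest order allowed by Theorem 4.2. Here the reduction need not be analytic, and the conclusion holds for every lift. The example places a junction at the start of an arc ending in a conjugate point, where the use of the third variation is classical. As in Theorem 6.1, the rejecting family has piecewise continuous controls.

**EXAMPLE 6.4** Consider the problem of minimizing
$$I(x,u)=\int_{-1}^{\pi}(u^2-x^2-x^3)\,dt$$
subject to $\dot x=u$, $x(-1)=-1/2$, $x(\pi)=0$ and $u+t\ge0$. Let
$$(x_0(t),u_0(t))=\begin{cases}(-t^2/2,\,-t)&\text{if }t\in[-1,0],\\ (0,0)&\text{if }t\in[0,\pi].\end{cases}$$
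We claim that this process is normal and has $\rho=3$, whereas every lift, in every reduction with one slack variable, is normal and has $\hat\rho=\infty$.

For $\lambda=0$, (1) says that $p$ is constant and equal to $-\mu$, which vanishes for $t>0$. The process is thus normal. For $\lambda=1$, (1) holds with $p=\mu=0$ on $[0,\pi]$ and
$$p=\frac{t^3}3-\frac{3t^5}{20},\qquad\mu=|t|\Big(2+\frac{t^2}3-\frac{3t^4}{20}\Big)>0\qquad\text{on }[-1,0).$$
For an admissible process with $x=x_0+\Delta$, we have $\dot\Delta\ge0$ on $[-1,0]$ and
$$I(x,u)-I(x_0,u_0)=\int_{-1}^0\mu\dot\Delta\,dt+\int_{-1}^\pi\{\dot\Delta^2-(1+3x_0)\Delta^2-\Delta^3\}\,dt.\tag{7}$$
Take $\Delta=0$ on $[-1,0]$ and $\Delta=\epsilon\sin t$ on $[0,\pi]$. This is admissible for $0\le\epsilon\le1$, and (7) equals $-4\epsilon^3/3$. Hence $\rho\le3$, and $(x_0,u_0)$ is not a weak local minimum.

Now consider an arbitrary family. If all its derivatives vanish at $\epsilon=0$, it rejects at no order. Otherwise, write it as $(x_0,u_0)+\epsilon^j(y,v)+O(\epsilon^{j+1})$ with $(y,v)\ne0$. Then $\dot y=v$, $y(-1)=y(\pi)=0$, and $v\ge0$ on $[-1,0]$.

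If $v$ is not zero on $[-1,0]$, the first integral in (7) dominates and the cost increases. If it is zero there, then $y=0$ on $[-1,0]$, and (7) is at least
$$\epsilon^{2j}\int_0^\pi(\dot y^2-y^2)\,dt+O(\epsilon^{2j+1}).$$
By Wirtinger's inequality we conclude that $\rho=3$, and that the cost increases strictly for small $\epsilon>0$ unless
$$v(t)=c\cos t\quad\text{on }(0,\pi),\qquad\text{with }c\ne0.\tag{8}$$

Let $\psi$ be a reduction with $k=1$, and let $(x_0,u_0,w_0)$ be a lift. The function $\psi$ is scalar, since two independent equations would leave only countably many controls for each $(t,x)$. Put $\bar w=w_0(0+)$. The function $u+t$ attains its minimum over the hypersurface $\hat{\mathcal A}$ at $(0,0,0,\bar w)$. Near that point, $\hat{\mathcal A}$ is therefore a graph
$$u+t=S(t,x,w),$$
where all first derivatives of $S$ vanish at $(0,0,\bar w)$.

The solutions of $S(t,0,w)=t$ near $(0,\bar w)$ form a smooth graph $t=\tau(w)$, with $\tau'=S_w/(1-S_t)$. For small $t>0$ we have $t=\tau(w_0(t))$. By Sard's theorem almost every $t$ is a regular value of $\tau$, and so
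$$S_w(t,0,w_0(t))\ne0\qquad\text{for almost all small }t>0.\tag{9}$$
At such times $\psi_w\ne0$. The reduced system (1) with $\lambda=0$ then gives $\mu(t)=0$ and $p(t)=0$. Since $|\dot p|\le C|p|$, the lift is normal.

Suppose that a family through the lift projects to one with leading coefficient $(y,v)$ of order $j$. Expand the identity $u_\epsilon+t=S(t,x_\epsilon,w_\epsilon)$ for small $t>0$. By (9), the Taylor coefficients of $w_\epsilon$ of orders $1,\dots,j-1$ vanish there in turn. The coefficient $z\in L^\infty$ of order $j$ satisfies
$$v(t)=S_x(t,0,w_0(t))\,y(t)+S_w(t,0,w_0(t))\,z(t).$$
Outside a null set, the right side tends to zero as $t\downarrow0$. This rules out (8).

Thus $\hat\rho=\infty$. In fact, the cost increases strictly for small $\epsilon>0$ along every family of the reduced problem whose projection has a nonzero derivative of some order at $\epsilon=0$. By contrast, Theorem 5.2 shows that the two slack variables in $u+t=w_1^2+w_2^2$ reject the process at order at most six.
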